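\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcW}{\mathcal{W}}

\title{Linear Causal Bandits with an Unknown Graph:\\ A Short Regret Proof via Ancestral Chains}
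\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Tajer studied linear causal bandits in which the graph and the soft interventions are both unknown. For $N$ nodes, maximum in-degree $d$ and causal depth $L$, their main theorem gives an achievable regret of $\tilde\mcO((\kappa d)^{L-\frac12}\sqrt T+d+RN)$ after $T$ rounds, where $\kappa\ge 9$ is a condition number and $R$ measures how hard interventions are to detect. This paper gives a short, self-contained proof that the smaller regret $\tilde\mcO((2d)^{L-1}\sqrt T+RN)$ is achievable, by a simpler algorithm and under weaker assumptions. The expected reward is a polynomial in the intervention indicators, and its monomials are chains of the ancestral order. There are at most $2(2d)^{L-1}$ relevant chains, and single-node interventions reveal them. Hence, no parent set or edge weight has to be estimated. The proof uses only Hoeffding's inequality, a count of paths and elementary linear algebra.
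\end{abstract}

\section{Motivation \& Overview}

In a causal bandit (CB), a learner repeatedly intervenes on a causal system in order to maximize the value of a reward node~\cite{lattimore2016}. The difficulty of this task depends on whether the graph is known and on the type of the interventions. We consider linear structural equation models (SEMs) with \emph{soft} interventions, which change the weights entering a node without detaching it from its parents.

When the graph is \emph{known}, the algorithms of~\cite{varici2023,yan2024general} estimate each causal mechanism and propagate the errors to the reward. When it is \emph{unknown}, much of the literature concerns $\operatorname{do}$ interventions~\cite{lu2021,konobeev2023,malek2023}. For soft interventions, the study in~\cite{peng2024} learns sub-graphs together with their weights, and Yan and Tajer~\cite[Theorem~2]{yan2024} give the GA-LCB algorithm, with the guarantee that with probability $1-3\delta$ the regret is
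\begin{equation}\label{eq:YT}
\tilde\mcO\big((\kappa d)^{L-\frac12}\sqrt T+d+RN\big)\ .
\end{equation}

The proof in~\cite{yan2024}, the only one of~\eqref{eq:YT} that we know, has three parts. It (i) finds the ancestral relations from shifts in the means; (ii) finds small supersets of the parent sets by the Lasso, which takes restricted eigenvalue bounds and a support analysis; and (iii) runs a ridge regression at every node, which takes inductions over the depth, eigenvalue perturbation bounds and matrix concentration. We keep part (i), remove part (ii), and replace part (iii) by one fixed-design regression of the reward per elimination stage.

\begin{table}[h]
\centering
\caption{Regret bounds for linear CBs with an unknown graph and soft interventions.}
\smallskip
{\small
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Regret bound & Structure learned\\
\hline
GA-LCB~\cite{yan2024} & $\tilde\mcO\big((\kappa d)^{L-\frac12}\sqrt T+d+RN\big)$, \ $\kappa\ge9$ & ancestors and parents\\
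\hline
Chain Elimination (Theorem~\ref{thm:regret}) & $\tilde\mcO\big((2d)^{L-1}\sqrt T+RN\big)$ & ancestors\\
\hline
\end{tabular}}
\end{table}

\paragraph{Contributions.} We prove that the regret~\eqref{eq:YT} is achievable in the full generality of~\cite{yan2024}. The proof is shortened by simplifying the algorithm, and we do not re-analyze GA-LCB itself.
\begin{itemize}[leftmargin=2em]
\item \textbf{Linear representation:} The ancestral order alone determines at most $2(2d)^{L-1}$ features in which the expected reward is exactly linear (Theorem~\ref{thm:structure}). This is the new step.
\item \textbf{Regret bound:} The factor $(\kappa d)^{L-\frac12}$ improves to $(2d)^{L-1}$, the additive term $d$ disappears, and all constants are explicit (Theorem~\ref{thm:regret}).
\item \textbf{Assumptions:} No lower bound on eigenvalues or edge weights is used. The learner does not need to know $d$, $L$ or the noise means.
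\end{itemize}

\paragraph{Ideas taken from earlier work.} The mean-shift test is that of~\cite{yan2024}, and related tests appear in~\cite{lu2021,konobeev2023}. Expanding a linear SEM over paths goes back to Wright~\cite{wright1934} and is used for CBs in~\cite[Lemma~1]{varici2023}. Malek, Aglietti and Chiappa~\cite{malek2023} avoid learning parents by passing to a linear bandit, in the setting of $\operatorname{do}$ interventions and additive rewards. Parity features are a standard tool for optimization on the hypercube; see~\cite{hazan2018}. Our second step is a variant of standard phased elimination~\cite{auer2002,chu2011}, \cite[Chapter~22]{lattimore2020}, closest to the LinearEliminator of~\cite{valko2014}, and its analysis uses the determinant argument of~\cite{dani2008,abbasi2011}. Everything that we need from these works is proved below.

\paragraph{Notations.} We write $[N]\triangleq\{1,\dots,N\}$ and $\|\bx\|_{\bV}\triangleq\sqrt{\bx^\top\bV\bx}$. Logarithms are natural. As in~\cite{yan2024}, $\tilde\mcO$ suppresses logarithmic factors and constants, including the bound $m$ defined below.

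\section{Causal Bandit Problem Setup}

\paragraph{Causal graph.} Let $\mcG$ be an unknown directed acyclic graph on $[N]$, with maximum in-degree $d\ge1$, whose longest directed path has $L\ge1$ edges. A \emph{root} is a node without parents. We write $i\prec j$ if $i\neq j$ and there is a directed path from $i$ to $j$.

\paragraph{Data model and soft interventions.} There are two unknown matrices $\bB,\bB^*\in\R^{N\times N}$, whose $(j,i)$ entries vanish unless $j\to i$ is an edge. An intervention, or \emph{arm}, is a set $\ba\in\mcA\triangleq2^{[N]}$. Column $i$ of the matrix $\bB_\ba$ is taken from $\bB^*$ if $i\in\ba$, and from $\bB$ otherwise. In round $t$, the learner selects $\ba(t)$ and observes the solution of
\begin{equation}\label{eq:sem}
X(t)=\bB_{\ba(t)}^\top X(t)+\epsilon(t)\ .
\end{equation}
The noise vector $\epsilon(t)$ is drawn afresh in each round from a fixed distribution with mean $\nu$.

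\paragraph{Problem statement.} Let $\mu_{j,\ba}$ be the mean of $X_j$ under $\ba$. The reward is $X_N$, and the regret is
\[
\mcR(T)\triangleq\sum_{t=1}^T\Big(\max_{\ba\in\mcA}\mu_{N,\ba}-\mu_{N,\ba(t)}\Big)\ .
\]
This is the quantity denoted by $\E[\mcR(T)]$ in~\cite{yan2024}. We make two assumptions.

\begin{assumption}[Bounded variables]\label{as:bounded}
There is a known $m$ such that $|X_j|\le m$ for all $j\in[N]$, under every intervention.
\end{assumption}

\begin{assumption}[Intervention regularity]\label{as:regular}
There is a known $\eta>0$ such that $|\mu_{j,\{i\}}-\mu_{j,\emptyset}|>\eta$ whenever $i$ is not a root and $i\prec j$.
\end{assumption}

No mean can move by more than $2m$, so we take $\eta\le2m$ and define $R\triangleq m^2/\eta^2\ge\frac14$. Assumption~\ref{as:bounded} follows from the bound $\|X\|\le m$ that~\cite{yan2024} derives from its Assumptions~3 and~4, and Assumption~\ref{as:regular} follows from its Assumption~5. GA-LCB also uses the values of $m$, $\eta$, $T$ and $\delta$.

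\section{Chain Elimination Algorithm}

\paragraph{Algorithm overview.} The reward is a sum of contributions from the paths that end at $N$, and each contribution depends only on the interventions along its own path. Consequently, interventions on two nodes interact only if one node is an ancestor of the other. Step~1 lists the sets of nodes that can interact. Step~2 treats each such set as a feature and eliminates arms by regressing the reward on these features. The algorithm halts as soon as $T$ rounds have been played in total. Its guarantees are stated in Section~\ref{sec:regret} and proved in the appendices.

\subsection{Step 1: Learning the Chains}

Fix $\delta\in(0,1)$. Pull each of the $N$ arms $\emptyset,\{1\},\dots,\{N-1\}$ exactly
\[
T_1\triangleq\big\lceil16R\log(2N^2/\delta)\big\rceil
\]
times, and let $\hat\mu_{j,\ba}$ denote the sample means. For $i\in[N-1]$ and $j\in[N]\setminus\{i\}$, write
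\[
i\leadsto j\qquad\text{if}\qquad|\hat\mu_{j,\{i\}}-\hat\mu_{j,\emptyset}|>\eta/2\ .
\]
Define the set of relevant nodes and the family of its \emph{chains} by
\begin{align*}
\mcW&\triangleq\{N\}\cup\{i: i\leadsto N\}\ ,\\
\mcC&\triangleq\{\mcS\subseteq\mcW:\ i\leadsto j\text{ or }j\leadsto i\text{ for all distinct }i,j\in\mcS\}\ .
\end{align*}
In particular, $\mcC$ contains the empty set and the singletons of $\mcW$. Let $K\triangleq|\mcW|$ and $D\triangleq|\mcC|$. The feature vector of an arm is
\[
\phi(\ba)\triangleq\big((-1)^{|\ba\cap\mcS|}\big)_{\mcS\in\mcC}\in\{-1,1\}^D\ .
\]

\subsection{Step 2: Sequential Design of Interventions}

Algorithm~\ref{alg:elim} proceeds in stages, with the confidence parameter
\[
\alpha\triangleq m\Big(1+\sqrt{2\log(2^{K+1}T/\delta)}\Big)\ .
\]
The features are known functions of the arms. Therefore, the arms pulled within a stage do not depend on the observations made in that stage.

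\begin{algorithm}[h]
\caption{Chain Elimination: intervention design}\label{alg:elim}
\begin{algorithmic}[1]
\State $\mcA_1\gets2^{\mcW}$, listed in a fixed order
\For{$s=1,2,\dots$}
  \State $\bV\gets\bI_D$ and $\by\gets\mathbf 0$
  \While{some $\ba\in\mcA_s$ has $\|\phi(\ba)\|_{\bV^{-1}}>2^{-s}$}
    \State Pull the first such $\ba$ and observe the reward $X_N$
    \State $\bV\gets\bV+\phi(\ba)\phi(\ba)^\top$ and $\by\gets\by+X_N\,\phi(\ba)$
  \EndWhile
  \State $\hat\theta_s\gets\bV^{-1}\by$
  \State $\mcA_{s+1}\gets\big\{\ba\in\mcA_s:\ \langle\hat\theta_s,\phi(\ba)\rangle\ge\max_{\bb\in\mcA_s}\langle\hat\theta_s,\phi(\bb)\rangle-2\alpha2^{-s}\big\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computational Cost}

Each round of Step~2 scans at most $2^K\le2^N$ arms, using $\mcO(D^2)$ operations per arm. GA-LCB also scans its surviving arms, starting from all $2^N$ of them. Its cost per arm is polynomial in $N$, which can be less than $D^2$ on deep graphs. Thus, neither algorithm runs in polynomial time, and we claim no computational improvement.

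\section{Regret Analysis}\label{sec:regret}

\subsection{Graph-independent Bounds}

We first show that Step~1 turns the CB into a linear bandit whose size is bounded in terms of $d$ and $L$ only.

\begin{theorem}[Linear Representation]\label{thm:structure}
Under Assumptions~\ref{as:bounded}--\ref{as:regular}, with probability at least $1-\delta$ the output of Step~1 has both of the following properties:
\begin{enumerate}[leftmargin=2em]
\item $K\le Ld^{L-1}$ and $D\le2(2d)^{L-1}$;
\item there is $\theta\in\R^D$ with $\|\theta\|_2\le m$ such that $\mu_{N,\ba}=\langle\theta,\phi(\ba)\rangle$ for all $\ba\in\mcA$.
\end{enumerate}
\end{theorem}

Step~2 then faces $2^K$ arms in dimension $D$, and we show that it incurs regret $\tilde\mcO(\sqrt{KDT})$. This leads to the main result.

\begin{theorem}[Achievable Regret]\label{thm:regret}
Under Assumptions~\ref{as:bounded}--\ref{as:regular}, for every $T\ge1$, with probability at least $1-2\delta$ Chain Elimination satisfies
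\begin{equation}\label{eq:main}
\mcR(T)\;\le\;182\,m\sqrt L\,(\sqrt2\,d)^{L-1}\sqrt T\,\log\frac{4T}{\delta}\;+\;64\,mRN\log\frac{2N^2}{\delta}\ .
\end{equation}
In particular, since $L\le2^{L-1}$, we have $\mcR(T)\le\tilde\mcO\big((2d)^{L-1}\sqrt T+RN\big)$.
\end{theorem}

Theorem~\ref{thm:regret} implies the bound~\eqref{eq:YT} on every instance covered by~\cite{yan2024}, as the following comparisons show.
\begin{itemize}[leftmargin=2em]
\item \textbf{Dependence on $\kappa$.} Let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme eigenvalues of the observational second moment $\E_\emptyset[XX^\top]$. The constant defined in~\cite[Theorem~1]{yan2024} satisfies $\kappa\ge9\min\{m^2,\kappa_{\max}\}/\kappa_{\min}$. Since $\kappa_{\min}\le\E_\emptyset[X_1^2]\le m^2$, we have $\kappa\ge9$, and hence $(2d)^{L-1}\le(\kappa d)^{L-\frac12}$.
\item \textbf{Dependence on $m$.} Both terms of~\eqref{eq:main} carry one factor $m$, which may be large on deep graphs. The same factor is suppressed in both terms of~\eqref{eq:YT}. The bound in~\cite[Appendix~E.4]{yan2024} scales with the norms of the parent vectors, which are bounded by $m$ in its last step, and each exploration round costs up to $2m$.
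\item \textbf{Other instance parameters.} The analysis in~\cite[Appendix~D]{yan2024} takes more than $4d\log N/(\kappa_{\min}\beta)^2$ observational samples, where $\beta$ is the smallest absolute value of a nonzero entry of $\bB$, so that the Lasso misses no parent. Neither $\kappa_{\min}$ nor $\beta$ enters our algorithm or our bound.
\end{itemize}

\subsection{Graph-dependent Regret Bound}

If $N$ is a root, all arms are optimal. Otherwise, let $d_e$ be the largest in-degree among $N$ and its ancestors, and let $L_e$ be the length of the longest path ending at $N$. The proofs use $d$ and $L$ only to count paths ending at $N$, so they also give the following strengthening of~\cite[Corollary~2]{yan2024}.

\begin{corollary}[Achievable Regret -- Graph-Dependent]
Theorem~\ref{thm:regret} holds with $(d_e,L_e)$ in place of $(d,L)$. The algorithm is unchanged and does not need to know $d_e$ or $L_e$.
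\end{corollary}

\section{Conclusions}

The ancestral order is enough to achieve the regret bound of~\cite{yan2024} for unknown graphs. Once the order is known, the reward is linear in the chain features, and a standard elimination argument that uses only the rewards completes the proof. We have not addressed two other results of~\cite{yan2024}: the lower bound, and the bound $\tilde\mcO(d^{L-\frac12}\sqrt T)$ for a \emph{known} graph, which is smaller than ours when $2^L$ is large compared with $d$.

\appendix

\section{Proof of Theorem~\ref{thm:structure} (Linear Representation)}

We use Hoeffding's inequality~\cite{hoeffding1963} in the following form. If $Y_1,\dots,Y_n\in[-m,m]$ are independent, $\bc\in\R^n$ is fixed and $p\in(0,1)$, then with probability at least $1-p$,
\begin{equation}\label{eq:hoeffding}
\Big|\sum_{k=1}^nc_k(Y_k-\E Y_k)\Big|\le m\|\bc\|_2\sqrt{2\log(2/p)}\ .
\end{equation}

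\paragraph{Part 1: ancestral order.} Each difference $\hat\mu_{j,\{i\}}-\hat\mu_{j,\emptyset}$ combines $2T_1$ independent observations with coefficients $\pm1/T_1$. Apply~\eqref{eq:hoeffding} with $p=\delta/N^2$ and take a union bound. With probability at least $1-\delta$, every such difference is within
\[
2m\sqrt{\log(2N^2/\delta)/T_1}\le\eta/2
\]
of its mean. We work on this event from now on.

Let $i\in[N-1]$ and $j\ne i$. If $i$ is a root or $i\not\prec j$, then $X_j$ is the same function of the noise under $\{i\}$ and under $\emptyset$, so the mean of the difference is zero. Otherwise, its absolute value exceeds $\eta$ by Assumption~\ref{as:regular}. Hence,
\begin{equation}\label{eq:order}
i\leadsto j\quad\Longleftrightarrow\quad i\text{ is not a root and }i\prec j\ .
\end{equation}

\paragraph{Part 2: counting the chains.} If $N$ is a root, then $K=1$ and $D=2$, as required. Otherwise, $\mcW$ consists of $N$ and its non-root ancestors. By~\eqref{eq:order}, a nonempty $\mcS\in\mcC$ is totally ordered by $\prec$, so it lies on a directed path from its least element to $N$. The least element has a parent, so this path has some length $\ell\le L-1$.

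At most $d^\ell$ paths of length $\ell$ end at $N$, as is seen by walking backward from $N$. Each of them has one starting node, and $2^\ell$ subsets of its nodes contain that starting node. Counting first the singletons in $\mcC$ and then all of $\mcC$, we obtain
\[
K\le\sum_{\ell=0}^{L-1}d^\ell\le Ld^{L-1}\ ,\qquad
D\le1+\sum_{\ell=0}^{L-1}(2d)^\ell\le2(2d)^{L-1}\ .
\]

\paragraph{Part 3: decomposition of the reward.} Substituting~\eqref{eq:sem} into itself and taking expectations gives
\begin{equation}\label{eq:paths}
\mu_{N,\ba}=\sum_{\ell=0}^{L}\ \sum_{i_0\to i_1\to\cdots\to i_\ell=N}\nu_{i_0}\prod_{k=1}^{\ell}[\bB_\ba]_{i_{k-1},i_k}\ ,
\end{equation}
where the inner sum runs over the directed paths of $\mcG$. Set $z_i=-1$ if $i\in\ba$, and $z_i=1$ otherwise. The $k$-th factor of the product depends on $\ba$ only through $z_{i_k}\in\{-1,1\}$, so it is an affine function of $z_{i_k}$. The product is therefore a linear combination, with coefficients that do not depend on $\ba$, of the monomials
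\[
\prod_{i\in\mcS}z_i=(-1)^{|\ba\cap\mcS|}\ ,\qquad\mcS\subseteq\{i_1,\dots,i_\ell\}\ .
\]
The nodes $i_1,\dots,i_\ell$ are non-roots on a path that ends at $N$, so every such $\mcS$ belongs to $\mcC$ by~\eqref{eq:order}. Collecting terms in~\eqref{eq:paths} yields $\mu_{N,\ba}=\langle\theta,\phi(\ba)\rangle$ for some $\theta\in\R^D$.

Finally, if $\ba$ is uniform on $\mcA$, the $z_i$ are independent uniform signs, and so distinct monomials are orthonormal. Hence, $\|\theta\|_2^2=2^{-N}\sum_{\ba\in\mcA}\mu_{N,\ba}^2\le m^2$. \qed

\section{Proof of Theorem~\ref{thm:regret} (Achievable Regret)}

Step~1 lasts at most $NT_1\le32RN\log(2N^2/\delta)$ rounds, each with regret at most $2m$. This gives the second term of~\eqref{eq:main} and settles the case $T\le NT_1$. For $T>NT_1$, we condition on an outcome of Step~1 that has the properties in Theorem~\ref{thm:structure}. It remains to show that, with probability at least $1-\delta$, the regret of Step~2 is at most the first term of~\eqref{eq:main}.

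\subsection{Bounding the estimation error}

We show that with probability at least $1-\delta$, every completed stage $s$ satisfies
\begin{equation}\label{eq:confidence}
\big|\langle\hat\theta_s,\phi(\ba)\rangle-\mu_{N,\ba}\big|\le\alpha2^{-s}\qquad\text{for all }\ba\in\mcA_s\ .
\end{equation}
Condition on the history before stage $s$. This fixes $\mcA_s$, the features $\bx_1,\dots,\bx_n$ of the arms pulled in the stage, and whether the stage is completed. The rewards $Y_1,\dots,Y_n\in[-m,m]$ are then independent, with $\E Y_k=\langle\theta,\bx_k\rangle$.

Suppose that the stage is completed. Fix $\ba\in\mcA_s$, and set $\bx=\phi(\ba)$, $\bV=\bI_D+\sum_k\bx_k\bx_k^\top$ and $c_k=\bx^\top\bV^{-1}\bx_k$. Since $\sum_k\bx_k\E Y_k=(\bV-\bI_D)\theta$, we have
\begin{equation}\label{eq:error}
\langle\hat\theta_s-\theta,\bx\rangle=\sum_{k=1}^nc_k(Y_k-\E Y_k)-\langle\theta,\bV^{-1}\bx\rangle\ .
\end{equation}
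The stopping rule of the stage controls both terms, because
\[
\|\bc\|_2^2+\|\bV^{-1}\bx\|_2^2=\bx^\top\bV^{-1}\Big(\sum_k\bx_k\bx_k^\top+\bI_D\Big)\bV^{-1}\bx=\|\bx\|_{\bV^{-1}}^2\le4^{-s}\ .
\]
By the Cauchy--Schwarz inequality, the last term of~\eqref{eq:error} is at most $m2^{-s}$ in absolute value. By~\eqref{eq:hoeffding}, the sum is at most $(\alpha-m)2^{-s}$ in absolute value, except with probability $\delta/(2^KT)$. Every completed stage contains a pull, since $\mcA_s\neq\emptyset$ and $\|\phi(\ba)\|_2=\sqrt D>2^{-s}$. A union bound over at most $T$ stages and $2^K$ arms proves~\eqref{eq:confidence}.

\subsection{Bounding the length of a stage}

Let $n_s\le T$ be the number of pulls in stage $s$, whether or not it is completed. A pull with feature $\bx$ multiplies $\det\bV$ by $1+\|\bx\|_{\bV^{-1}}^2>1+4^{-s}$ and adds $D$ to $\operatorname{tr}\bV$. Applying the AM--GM inequality to the eigenvalues of the final matrix $\bV$ gives
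\[
(1+4^{-s})^{n_s}\le\det\bV\le\Big(\frac{\operatorname{tr}\bV}{D}\Big)^D\le(1+T)^D\ .
\]
Since $\log(1+u)\ge u/2$ for $u\in[0,1]$, it follows that
\begin{equation}\label{eq:length}
n_s\le\min\{4^sG,\,T\}\ ,\qquad\text{where }G\triangleq2D\log(1+T)\ .
\end{equation}

\subsection{Bounding the regret}

Assume~\eqref{eq:confidence}. Since $\phi(\ba)=\phi(\ba\cap\mcW)$, the set $\mcA_1$ contains an optimal arm $\ba^*$. In each completed stage $s$, the estimate of $\ba^*$ is within $2\alpha2^{-s}$ of the largest estimate, so $\ba^*$ is never eliminated. Any $\ba\in\mcA_{s+1}$ has an estimate at most $2\alpha2^{-s}$ below that of $\ba^*$, and therefore $\mu_{N,\ba^*}-\mu_{N,\ba}\le4\alpha2^{-s}$. Thus, each pull in a stage $s\ge2$ has regret at most $8\alpha2^{-s}$. The same holds for $s=1$, because $2m\le4\alpha$.

By~\eqref{eq:length}, the regret of Step~2 is at most
\[
8\alpha\sum_{s\ge1}\min\{2^sG,\,2^{-s}T\}\le32\alpha\sqrt{GT}\ .
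\]
Here, we have split the sum at $2^s=\sqrt{T/G}$ into two geometric series, each at most $2\sqrt{GT}$.

Let $\Lambda\triangleq\log(4T/\delta)$. We have $G\le2D\Lambda$. Moreover, $1\le\log(2^{K+1}T/\delta)\le K\Lambda$, so $\alpha\le2m\sqrt{2K\Lambda}$. Using the bounds on $K$ and $D$ in Theorem~\ref{thm:structure}, we conclude that
\[
32\alpha\sqrt{GT}\le128\,m\Lambda\sqrt{KDT}\le182\,m\Lambda\sqrt L\,(\sqrt2\,d)^{L-1}\sqrt T\ .
\]
This is the first term of~\eqref{eq:main}. The two steps fail with total probability at most $2\delta$. \qed

\end{document}
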